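# LARGE-SYSTEM DENSITY OF STABLE FIXED POINTS IN SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Bayesian Learning (SBL) is often credited with having few spurious optima, and recent work seeks a limiting law for its fixed points. We locate the local maxima of the evidence for $m\times n$ Gaussian designs, when $m/n\to\delta\in(0,1)$ and the algorithmic noise variance is a small positive constant. Every local maximum has at most $m$ active coordinates and nearly fits the data. We prove the converse. With high probability, every vector of bounded mean square with these two properties is close to the posterior mean of a local maximum, and that maximum is enclosed by a barrier of height proportional to $n$. Stable fixed points therefore approximate every activation pattern of size $m$ and, for sparse signals in weak noise, every error level. No coordinate-wise law describes all of them.

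***Index Terms*—** Sparse Bayesian Learning, evidence landscape, local maxima, second moment method, large-system limit

## 1. INTRODUCTION

SBL assigns a prior variance to each coefficient of a linear model and fits these variances by maximizing the evidence [1, 2]. The objective is not concave, so expectation-maximization (EM) and its relatives guarantee only a fixed point. What does that guarantee say about the estimate? Xiao and Slock [3] proposed that, for large Gaussian designs, every fixed point follows a spike-and-tail law whose parameters determine activation and error. They left uniqueness and stability open.

Their later paper [4] adds a feedback term to this law. It applies to selected stationary branches under continuation and regularity assumptions, and does not determine which branches exist. Wipf and Rao showed that local optima are sparse [2]. In the noiseless case they are basic solutions of the linear system, and experiments suggested that few basic solutions are local optima of SBL [5]. Spurious optima can disappear when the signal amplitudes are sufficiently separated [6]. Noiseless results do not transfer to a fixed positive variance, because a square Gaussian basis has singular values that vanish with $n$. Landscape results for other regression objectives [7, 8] do not cover the evidence.

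We establish three results for small fixed variance. (i) The stable fixed points are asymptotically dense among *all* bounded $m$-sparse fits of the data, which identifies the set of local maxima at macroscopic resolution (Theorem 1). (ii) They approximate every active set of size $m$, so their number grows at least at the exponential rate of $\binom nm$, up to a loss that vanishes with the variance (Corollary 1). (iii) For sparse signals in weak noise, matched or not, they attain every error level (Corollary 2).

The proof borrows three ideas. Boosting a second moment bound by concentration goes back to Frieze [9]. Using many nearly orthogonal replicas to obtain uniformity over centers is due to Subag [10]. Isolating solutions by a first moment bound is familiar from random constraint satisfaction [11].

## 2. SYSTEM MODEL AND STABLE FIXED POINTS

As in [3], the data are

$$y=Ax+v_g,\qquad A_{ij}\sim\mathcal N(0,1/m),\qquad v_g\sim\mathcal N(0,\sigma_g^2I_m),\tag{1}$$

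with independent entries and a deterministic signal $x\in\mathbb R^n$. For a fixed $\alpha\in(0,1)$, we assume that

$$\sigma_g\ge\alpha,\quad\text{or}\quad |x_i|\ge\alpha\ \text{ on a set $X$ of at least $\alpha n$ indices.}\tag{2}$$

Some such condition is needed, since for $y=0$ the evidence has only one local maximum.

Let $\sigma^2>0$ be the algorithmic variance. For $\gamma\in\mathbb R_+^n$ and $\Gamma=\mathrm{diag}(\gamma)$, set

$$Q=(\sigma^2I+A\Gamma A^\top)^{-1},\quad \mu(\gamma)=\Gamma A^\top Qy,\quad \mathcal L(\gamma)=\log\det Q^{-1}+y^\top Qy.\tag{3}$$

Maximizing the evidence means minimizing $\mathcal L$. We use the identity

$$y^\top Qy=\min_w\Big\{\sigma^{-2}\|y-Aw\|^2+\sum_i w_i^2/\gamma_i\Big\},\tag{4}$$

where $0/0=0$ and the minimum is attained at $\mu(\gamma)$. The EM update is $\gamma_i^+=\gamma_i-\gamma_i^2\partial_i\mathcal L(\gamma)$, so every local minimizer is an EM fixed point. Its *active set* is $\{i:\gamma_i>0\}$.

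The columns of $A$ are $a_i$, and $A_F$ consists of those indexed by $F$. We write $s_{\min}(B)=\min_{\|h\|=1}\|Bh\|$. It is convenient to treat the noise as an extra Gaussian column. Then $y=\bar A\bar x$, where $\bar A$ is $m\times(n+1)$ and $\bar x=(x,\sigma_g\sqrt m)$. The restriction $\bar x_{F^c}$ always includes the last coordinate.

### 2.1. Traps, sparse fits, and a roadmap

Given $\gamma^*$, let $\mathcal W$ be the connected component containing $\gamma^*$ of

$$\{\gamma\ge0:\ \mathcal L(\gamma)\le\mathcal L(\gamma^*)+\sigma^{1/8}n\}.$$

We call $\gamma^*$ a *trap*, with *well* $\mathcal W$, if it minimizes $\mathcal L$ on $\mathcal W$. This is our notion of a stable fixed point. In particular, a trap is a local minimizer.

EM cannot leave a well. Up to a constant, its majorizer at $\gamma$ is $\gamma'\mapsto\sum_{\gamma_i>0}(\log\gamma_i'+\gamma_i^+/\gamma_i')$. This function is nonincreasing along the segment from $\gamma$ to $\gamma^+$, so $\mathcal L\le\mathcal L(\gamma)$ on that segment. Exact coordinate updates cannot leave a well either, because $\mathcal L$ is unimodal in each coordinate [12].

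The set of *sparse fits* is

$$\mathcal Z(R,\zeta)=\{z:\ \|z\|_0\le m,\ \|z\|\le R\sqrt n,\ \|y-Az\|\le\zeta\sqrt n\}.\tag{5}$$

Sec. 3 shows that a very accurate, well-conditioned sparse representation of $y$ produces a trap. Sec. 4 finds such a representation near every sparse fit and proves the main theorem. Sec. 5 draws the consequences.

### 2.2. Asymptotic regime and Gaussian estimates

All parameters, including $\sigma$, stay fixed as $m/n\to\delta\in(0,1)$. "With high probability" (whp) means with probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$. For example, whp $\|A\|\le K\triangleq2+\delta^{-1/2}$.

Let $B$ be a $D\times(D-j)$ standard Gaussian matrix with $1\le j\le D-2$, and let $u$ be a fixed unit vector. By [13, Prop. A.3] and [14, Lemma 2.2], for $t>0$,

$$\Pr\big(s_{\min}(B)\le t\sqrt D\big)\le(eDt/j)^j,\qquad \Pr\big(\mathrm{dist}(u,\mathrm{range}\,B)\le t\big)\le(eDt/j)^j.\tag{6}$$

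The range of $B$ is independent of its singular values.

A union bound gives the following. For each $\beta>0$ there is $\nu_0=\nu_0(\beta)\in(0,1)$ such that, whp,

$$\|\bar Ah\|\ge\nu_0\|h\|,\qquad \|A_P^\top u\|\ge\nu_0\|u\|.\tag{7}$$

The first inequality holds simultaneously on any prescribed family of at most $3^n$ subspaces of dimension at most $m-\beta n$. The second holds for all $u$ and all $P$ with $|P|\ge m+\beta n$.

## 3. FROM ISOLATED REPRESENTATIONS TO TRAPS

We first record two necessary conditions for a local minimizer, and then give a deterministic sufficient condition for a trap.

### 3.1. What a local minimizer must satisfy

The sparsity assertion below is essentially that of [2].

**Lemma 1** (Necessary conditions)**.** *Whp, every local minimizer of $\mathcal L$ has at most $m$ active coordinates and satisfies $\|y-A\mu\|\le C_\delta\,\sigma\sqrt n$.*

*Proof.* Put $u=Qy$ and $q=A^\top u$. Then $\partial_i\mathcal L=a_i^\top Qa_i-q_i^2\ge0$, with equality on the active set $S$. Hence $\|q\|\le K\sqrt n/\sigma$. The residual bound follows from $y-A\mu=\sigma^2u$ and (7).

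Suppose $|S|>m$, and take a nonzero $h\in\ker A$ supported on $S$. Since $q_i\ne0$ on $S$, we may perturb $\gamma_i$ in the direction $h_i/q_i$. This perturbs $Q^{-1}$ in the direction $\Delta=\sum_{i\in S}(h_i/q_i)a_ia_i^\top$, and $\Delta u=Ah=0$. The second derivative of $\mathcal L$ is therefore

$$2u^\top\Delta Q\Delta u-\mathrm{tr}(Q\Delta Q\Delta)=-\|Q^{1/2}\Delta Q^{1/2}\|_F^2.$$

The matrices $a_ia_i^\top$ are almost surely linearly independent when $n\le m(m+1)/2$. So this derivative is negative, a contradiction. □

### 3.2. A barrier around an isolated representation

From now on,

$$\nu=\sigma^{1/9},\qquad\rho=\nu^{10}.$$

A pair $(w,S)$, with $w$ vanishing outside $S$, is *isolated* if:

- **(I1)** $\|y-Aw\|\le\rho\sqrt n$;
- **(I2)** $s_{\min}(A_{S\cup T})\ge\nu$ whenever $|T|\le\nu n$;
- **(I3)** at most $\nu^{3/2}n$ indices of $S$ have $|w_i|<\nu^2$.

**Lemma 2** (Barrier)**.** *Suppose $\|A\|\le K$, $\sigma$ is small in terms of $\delta$, and $n$ is large. If $(w,S)$ is isolated, there is a trap on whose well $\|\mu(\gamma)-w\|\le\nu^6\sqrt n$.*

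*Proof.* Write $G_F=A_F^\top A_F$. If $G_F$ is invertible and $\gamma$ is supported on $F$, then

$$\det Q^{-1}=\sigma^{2(m-|F|)}\det G_F\,\det(\Gamma_F+\sigma^2G_F^{-1}).\tag{8}$$

Let $\Lambda=(m-|S|)\log\sigma^2+\log\det G_S+|S|$, and set $\gamma_i^0=w_i^2$. By (4), (8), (I1) and (I2),

$$\mathcal L(\gamma^0)\le\Lambda+\sum_{i\in S}\log(w_i^2+\nu^{16})+\nu^2n.\tag{9}$$

Also, (4) gives $\|y-A\mu(\gamma^0)\|^2\le2\sigma^2n$. Hence $\|\mu(\gamma^0)-w\|\le2\nu^8\sqrt n$.

Now take any $\gamma$, with $\mu=\mu(\gamma)$, and any $T\subset S^c$ with $|T|\le\nu n$. Put $F=S\cup T$. Setting $\gamma$ to zero outside $F$ can only decrease $\det Q^{-1}$. In (8) we have $G_F^{-1}\succeq K^{-2}I$ and, by a Schur complement, $\det G_F\ge\nu^{2|T|}\det G_S$. Moreover,

$$\mu_i^2/\gamma_i+\log(\gamma_i+\sigma^2/K^2)\ge1+\log\max\{\mu_i^2,\sigma^2/(eK^2)\}.$$

Together with (4), these bounds give

$$\mathcal L(\gamma)\ge\Lambda+\sum_{i\in S}\log\max\Big\{\mu_i^2,\frac{\sigma^2}{eK^2}\Big\}+\frac{\|y-A\mu\|^2}{\sigma^2}+\sum_{i\in T}\Big(1+\log\frac{\mu_i^2}{\nu^{16}}\Big).\tag{10}$$

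Assume that $h=\mu-w$ satisfies $\|h\|\le\nu^6\sqrt n$, and compare the sums over $S$ in (9) and (10). If $|w_i|\ge\nu^2$ and $|h_i|\le\nu^4$, the term in (9) exceeds that in (10) by at most $3\nu^2$. There are at most $(\nu^{3/2}+\nu^4)n$ other indices. For each of them, $w_i^2\le2\mu_i^2+2h_i^2$ bounds the excess by $\log(\sigma^{-3}(1+h_i^2))\le3\log(1/\sigma)+h_i^2$. Thus, for small $\sigma$,

$$\mathcal L(\gamma)\ge\mathcal L(\gamma^0)-\frac{\nu n}4+\frac{\|y-A\mu\|^2}{\sigma^2}+\sum_{i\in T}\Big(1+\log\frac{\mu_i^2}{\nu^{16}}\Big).\tag{11}$$

Suppose next that $\|h\|=\nu^6\sqrt n$. If $\|Ah\|\ge\nu^7\sqrt n/2$, take $T=\emptyset$. The residual term in (11) is then at least $n/(16\nu^4)$.

Otherwise, let $T$ index the $\lfloor\nu n\rfloor$ entries of $h$ outside $S$ with largest modulus, and let $h'$ be the part of $h$ outside $S\cup T$. By (I2),

$$\|Ah\|\ge\nu\|h\|-(K+1)\|h'\|.$$

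So $\|h'\|\ge\nu^8\sqrt n$, and every $i\in T$ has $|\mu_i|\ge\nu^8$. The last sum in (11) is then at least $\lfloor\nu n\rfloor$. In both cases,

$$\mathcal L(\gamma)\ge\mathcal L(\gamma^0)+\nu n/2\qquad\text{whenever }\|\mu(\gamma)-w\|=\nu^6\sqrt n.\tag{12}$$

The columns of $A$ are nonzero by (I2), so $\mathcal L$ is coercive. It has a minimizer $\gamma^*$ on the closed set $\{\gamma\ge0:\|\mu(\gamma)-w\|\le\nu^6\sqrt n\}$, which contains $\gamma^0$. Since $\sigma^{1/8}<\nu/2$, (12) confines the component $\mathcal W$ of $\gamma^*$ to this set. Hence $\gamma^*$ is a trap. □

## 4. DENSITY IN THE UNDERDETERMINED REGIME

Given a sparse fit, we remove $b$ columns from its support and add $b-j$ new ones. The number of possible exchanges is large enough to contain a very accurate representation with only $m-j$ columns. It is too small to contain many distinct ones that are also ill-conditioned.

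Fix $R<\infty$ and $\varepsilon\in(0,1)$, and put $\tau=\varepsilon/4$. We choose $\kappa>0$ small in terms of $(\delta,\alpha,R,\varepsilon)$, and then $\sigma$ small in terms of these and $\kappa$. Set

$$\lambda=\log(1/\kappa),\qquad b=\lfloor\kappa n\rfloor,\qquad j=\Big\lfloor\frac{1.9\,b\lambda}{\log(1/\rho)}\Big\rfloor,\qquad j'=j-\lfloor\nu n\rfloor.\tag{13}$$

For small $\sigma$ and large $n$, we have $j\le b/100$ and $j'\log(1/\rho)\ge1.88\,b\lambda$. Constants in $O(\cdot)$ depend only on $(\delta,\alpha,R,\varepsilon)$.

### 4.1. Near-null vectors with superexponential probability

**Lemma 3** (Robust second moment bound)**.** *Fix $r\in(0,1/2]$ and $c,J>0$, and let $t_1=1/(1+r^2)$. Let $\pi$ be a probability law on a set $\Theta$ of unit vectors in $\mathbb R^n$. Suppose independent samples from $\pi$ satisfy*

$$\Pr(|\langle\theta,\theta'\rangle|\ge t)\le n^{10}(1-t^2)^{m/2}e^{-cnt^2},\qquad0\le t\le t_1.\tag{14}$$

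*For $n$ larger than a threshold independent of $\pi$, with probability at least $1-e^{-Jn}$, some $\theta\in\Theta$ has $\|A\theta\|\le3r$.*

*Proof.* Define $W(\theta)=(1+r^{-2})^{m/2}\exp(-m\|A\theta\|^2/(2r^2))$. Gaussian integration gives

$$\mathbb EW(\theta)=1,\qquad\mathbb E\big[W(\theta)\|A\theta\|^2\big]\le r^2,\qquad\mathbb E\big[W(\theta)W(\theta')\big]=\big(1-t_1^2\langle\theta,\theta'\rangle^2\big)^{-m/2}.$$

Put $\widetilde W=W\mathbf 1\{\|A\theta\|\le2r\}$, $J'=\sqrt{8J/\delta}$ and $N=\lceil2J'^2/r^2\rceil$. Let

$$Z=\int\widetilde W\,d\pi,\qquad Y=\iint_{|\langle\theta,\theta'\rangle|\ge1/N}\widetilde W(\theta)\widetilde W(\theta')\,d\pi\,d\pi.$$

Markov's inequality gives $\mathbb EZ\ge3/4$. By (14) at $t=t_1u$, pairs whose absolute overlap lies in $[u,u+1/n]$ contribute at most $C_rn^{10}e^{-cnt_1^2u^2}$ to $\mathbb EZ^2$. Hence $\mathbb EZ^2\le n^{12}$, and $\mathbb EY$ is exponentially small. By the Cauchy–Schwarz and Markov inequalities, the set of matrices

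$$\mathcal E=\{Z\ge1/2,\ Y\le1/(4N^2)\}$$

has probability at least $n^{-13}$.

For $A'\in\mathcal E$, draw $N$ independent samples from $\widetilde W\,d\pi/Z$. With probability at least $1/2$, all their absolute overlaps are below $1/N$. So there are $\theta_1,\dots,\theta_N\in\Theta$ with $\|A'\theta_l\|\le2r$ whose Gram matrix has norm at most $2$.

Gaussian concentration [15] gives, for the Frobenius distance,

$$\Pr(\mathcal E)\,\Pr\big(\mathrm{dist}_F(A,\mathcal E)\ge J'\big)\le e^{-mJ'^2/4}.$$

With probability at least $1-e^{-Jn}$, we can therefore write $A=A'+E$ with $A'\in\mathcal E$ and $\|E\|_F\le J'$. Then $\sum_l\|E\theta_l\|^2\le2J'^2\le Nr^2$. Some $l$ has $\|E\theta_l\|\le r$, and hence $\|A\theta_l\|\le3r$. □

Because $J$ is arbitrary, this conclusion survives a union bound over any exponential family of laws.

### 4.2. An unbiased exchange of columns

A *configuration* is a triple $(z,I,U)$ with

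$$|I|=m,\qquad\|z\|\le(R+1)\sqrt n,\qquad\max_{i\notin I}|z_i|\le\tau\kappa^2,\qquad U\subset I^c,\quad|U|\le\frac{n-m}2.$$

The set $U$ will record columns that have already been used.

**Lemma 4** (Accurate representations)**.** *Fix $J$. For large $n$ and each deterministic configuration, with probability at least $1-e^{-Jn}$ there is a pair $(w,S)$, with $w$ vanishing outside $S$, such that:*

- **(P1)** $|I\setminus S|=b$ *and* $|S\setminus I|=b-j$;
- **(P2)** $|S\setminus(I\cup U)|\ge b/4$ *and, in the second case of (2),* $|X\setminus S|\ge\alpha b/2$;
- **(P3)** $\|w-z\|\le\tau\sqrt{2n}$, *and (I3) holds*;
- **(P4)** $\|A(w-z)\|\le\rho\sqrt n/2$.

*Proof.* We construct a random $w$ with mean $z$ and apply Lemma 3 with $r=\rho/10$.

*Step 1: the law.* Choose a constant $M\ge1$ so that $I_0=\{i\in I:|z_i|>M\tau\}$ has at most $\min(\alpha,\delta)n/4$ elements for every configuration. Let $I_1=I\setminus I_0$. Include each index $i$ in $S$ independently, with probability

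$$p_i=1\ \text{ on }I_0,\qquad p_i=1-\frac b{|I_1|}\ \text{ on }I_1,\qquad p_i=\frac{b-j}{n-m}\ \text{ on }I^c.$$

On $S$, set $w_i=z_i/p_i+\tau\xi_i$, with independent standard normal $\xi_i$. Put $f=(w-z)/\tau$. With $c_i=z_i/\tau$ and $d_i=c_i(1-p_i)/p_i$,

$$f_i=\xi_i+d_i\ \text{ on }S,\qquad f_i=-c_i\ \text{ on }S^c.$$

Here $|c_i|\le M$ on $I_1$, $|c_i|\le\kappa^2$ on $I^c$, and $d_i=O(\kappa)$ everywhere.

Property (P1) asks two binomial variables to equal their integer means, so it has probability at least $(n+1)^{-2}$. The two counts in (P2) have means at least $0.49b$ and $3\alpha b/4$. Also, $\mathbb E\|f\|^2\le m+O(b)$, and the count in (I3) has mean at most $\nu^2n/\tau$. By Chernoff bounds, (P2) and (P3) fail with exponentially small probability.

Hence, for some integer $V<2n$, the event $\mathcal T$ that (P1)–(P3) hold and $\|f\|^2\in[V,V+1]$ has probability at least $n^{-4}$. Let $\pi$ be the law of $\theta=f/\|f\|$ given $\mathcal T$. It suffices to prove (14), since $\|A\theta\|\le3r$ implies (P4).

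*Step 2: an exponential bound.* For $|t|\le t_1$, write $s=\sqrt{1-t^2}\ge r$ and

$$k_t(u,u')=\exp\frac{2tuu'-t^2(u^2+u'^2)}{2s^2}.$$

Take an independent copy $(f',S',\mathcal T')$. Suppose $\mathcal T\cap\mathcal T'$ occurs and $t\langle\theta,\theta'\rangle\ge t^2$. Then

$$2t\langle f,f'\rangle-t^2(\|f\|^2+\|f'\|^2)\ge-(\|f\|-\|f'\|)^2\ge-1,$$

so $\prod_ik_t(f_i,f_i')\ge e^{-1/(2r^2)}$. Using both signs of $t$, (14) follows with $c=\kappa/5$ once we show

$$\mathbb E\Big[\mathbf 1_{\mathcal T\cap\mathcal T'}\prod_ik_t(f_i,f_i')\Big]\le2s^me^{-bt^2/4}.\tag{15}$$

The function $k_t/s$ is the density of a standard normal pair with correlation $t$, relative to an independent pair. Consequently,

$$\mathbb E[k_t(f_i,f_i')\mid S,S']=\begin{cases}s\,e^{td_i^2},&i\in S\cap S',\\ s\,e^{-tc_id_i-t^2d_i^2/2},&i\in S\triangle S',\\ e^{tc_i^2/(1+t)},&i\notin S\cup S'.\end{cases}\tag{16}$$

Define $t_0\in(0,1)$ by $(1-t_0^2)^{1/200}=e^{-M^2-1}$. It does not depend on $\kappa$ or $\sigma$.

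*Step 3: the range $|t|\le t_0$.* Let $\psi_i(t)=\mathbb Ek_t(f_i,f_i')$. This is the average of the three expressions in (16), with weights $p_i^2$, $2p_i(1-p_i)$ and $(1-p_i)^2$. We have $\psi_i(0)=1$, and unbiasedness gives

$$\psi_i'(0)=\big(p_id_i-(1-p_i)c_i\big)^2=0.$$

On $I_0$, $\psi_i=s$. On $I_1$, the second derivative of $\psi_i/s$ is $O(\kappa^2)$, so $\psi_i\le s\exp(O(\kappa^2)t^2)$.

On $I^c$, subtract $1-(2p_i-p_i^2)(1-s)$ from $\psi_i$. The difference and its derivative vanish at zero, and its second derivative is $O(\kappa^2)$. Thus $\psi_i\le\exp(-p_it^2/2+O(\kappa^2)t^2)$. Multiplying,

$$\prod_i\psi_i(t)\le s^m\exp\Big(-\frac{b-j}2t^2+O(\kappa^2n)t^2\Big),$$

which proves (15) in this range for small $\kappa$.

*Step 4: the range $t_0<|t|\le t_1$.* Condition both supports on (P1). They are then independent and uniform over

$$\binom{|I_1|}b\binom{n-m}{b-j}\ge\exp(1.99\,b\lambda-O(b))$$

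sets. At most $b$ indices of $I_1$ lie outside $S\cup S'$, and $|S\triangle S'|\le4b$. So the product of the factors (16) is at most $s^{|S\cup S'|}e^{M^2b}$.

If $|S'\setminus S|\ge b/50$, then $|S\cup S'|\ge m+b/100$. By the choice of $t_0$, the product is at most $s^me^{-b}$.

Given $S$, at most $(50en/b)^{b/25}$ sets $S'$ have $|S'\setminus S|<b/50$. This case therefore has probability at most $\exp(-1.95\,b\lambda+O(b))$. Since $|S\cup S'|\ge m-j$, (13) bounds its contribution by

$$s^mr^{-j}\exp(-1.95\,b\lambda+O(b))\le s^m\exp(-0.05\,b\lambda+O(b))\le s^me^{-b}.$$

This proves (15). □

### 4.3. Ill-conditioned supports do not form long chains

Given $I$ with $|I|=m$, call a set $F$ *admissible* if

$$|F|=m-j',\qquad|I\setminus F|\le b,\qquad\|\bar x_{F^c}\|^2\ge\alpha^3b/4.$$

Then also $|F\setminus I|\le b$. An admissible set is *defective* if

$$\mathrm{dist}(y,\mathrm{range}\,A_F)\le\rho\sqrt n\quad\text{and}\quad s_{\min}(A_F)\le\nu.$$

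Let $L=\lfloor(n-m)/(2b)\rfloor$. A *chain* is a sequence $F_1,\dots,F_L$ of admissible sets in which each

$$N_l=F_l\setminus(I\cup F_1\cup\dots\cup F_{l-1})$$

has at least $b/4$ elements.

**Lemma 5** (No defective chain)**.** *Whp, no $I$ has a chain consisting only of defective sets.*

*Proof.* For each nonempty index set $N$, fix a subspace $V(N)\subset\mathbb R^N$ of dimension $|N|-1$ that is orthogonal to $\bar x$. Given $I$ and a chain, put $V_l=V(N_l)$, and let $E_l$ be its orthogonal complement in $\mathbb R^{F_l}$.

The spaces $E_l+\mathbb R\bar x$ have dimension at most $m-\kappa n/5$. Over all chains they are indexed by pairs $N\subset F$, so there are at most $3^n$ of them. Let $\mathcal G_l$ be the event that the first inequality in (7), with $\beta=\kappa/5$, holds on $E_l+\mathbb R\bar x$. Whp, all these events hold and $\|A\|\le K$.

Now fix $I$ and a chain. Condition on the restriction of $\bar A$ to $V_l^\perp$. This determines $y$, the restriction of $A$ to $E_l$, and $A_{F_1},\dots,A_{F_{l-1}}$. Let $\Pi$ be the orthogonal projection onto $(AE_l)^\perp$. In orthonormal bases,

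$$B_l=\sqrt m\,\Pi A|_{V_l}$$

is conditionally a $D\times(D-j')$ standard Gaussian matrix, where $b/5\le D\le n$.

On $\mathcal G_l$ we have $\|\Pi y\|\ge\nu_0\|\bar x_{F_l^c}\|\ge\nu_0\sqrt{\alpha^3b}/2$. Suppose also that $\|A\|\le K$ and that $F_l$ is defective. Take a unit vector $h=h_E+h_V\in E_l\oplus V_l$ with $\|Ah\|\le\nu$. Then

$$\nu_0(1-\|h_V\|)\le\nu+K\|h_V\|,\qquad\|\Pi Ah_V\|\le\nu.$$

For $\nu\le\nu_0/2$, the first inequality bounds $\|h_V\|$ away from zero. Therefore

$$s_{\min}(B_l)\le C_\kappa\nu\sqrt D,\qquad\mathrm{dist}(\Pi y,\mathrm{range}\,B_l)\le C_\kappa\rho\,\|\Pi y\|,\tag{17}$$

with $C_\kappa$ independent of $\sigma$.

Let $\mathcal D_l$ be the intersection of $\mathcal G_l$ and (17). It depends only on $(y,A_{F_l})$, so our conditioning determines $\mathcal D_1,\dots,\mathcal D_{l-1}$. By (6) and the independence of range and singular values, the conditional probability of $\mathcal D_l$ is at most

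$$(eC_\kappa n/j')^{2j'}(\rho\nu)^{j'}\le e^b\rho^{1.1j'}\le\exp(b-2.06\,b\lambda).$$

The first inequality holds for small $\sigma$, because $j'/n$ tends to zero with $\sigma$.

For each $I$ there are at most $(en/b)^{2b}=\exp(2b\lambda+O(b))$ admissible sets. Multiplying the conditional bounds and summing over $I$ and all chains gives at most

$$2^n\exp(-Lb\lambda/20)\le2^n\exp(-\lambda(n-m)/80).$$

This is exponentially small when $\kappa$ is small. □

### 4.4. The density theorem

**Theorem 1** (Stable fixed points are dense among sparse fits)**.** *Assume (1) and (2), and fix $R<\infty$ and $\varepsilon\in(0,1)$. There is $\sigma_0=\sigma_0(\delta,\alpha,R,\varepsilon)>0$ such that, for every fixed $\sigma\in(0,\sigma_0]$, the following hold whp.*

*(a) Every local minimizer of $\mathcal L$ has $\|\mu\|_0\le m$ and $\|y-A\mu\|\le C_\delta\,\sigma\sqrt n$.*

*(b) For every $z^0\in\mathcal Z(R,\sigma_0)$ there is a trap such that*

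$$\|\mu(\gamma)-z^0\|\le\varepsilon\sqrt n\qquad\text{for all $\gamma$ in its well.}\tag{18}$$

*Proof.* Part (a) is Lemma 1.

For (b), consider the configurations in which every coordinate of $z$ is a multiple of $\rho/(2K)$. By a volume bound there are at most $e^{J_0n}$ of them, with $J_0$ independent of $n$. Taking $J=J_0+1$, Lemma 4 holds whp for all of them at once. We also assume the conclusion of Lemma 5, the second inequality in (7) with $\beta=(1-\delta)/3$, and $\|A\|\le K$.

First we correct the residual of $z^0$. For any $u$, apply (7) to the set $P$ of the $\lceil(m+n)/2\rceil$ entries of $A^\top u$ with smallest modulus. Every other entry has modulus at least $\nu_0\|u\|/\sqrt n$, so $\|A^\top u\|_1\ge c_\delta\sqrt n\|u\|$. By linear programming duality, there is $z^1$ with

$$Az^1=y-Az^0,\qquad\|z^1\|_\infty\le\sigma_0/c_\delta\le\tau\kappa^2,$$

provided $\sigma_0$ is small. Round the coordinates of $z^0+z^1$ toward zero onto the grid, and call the result $z$. Then $\|y-Az\|\le\rho\sqrt n/2$. Choose $I\supset\mathrm{supp}\,z^0$ with $|I|=m$.

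Next we find an isolated pair. At step $l\le L$, put

$$U=(F_1\cup\dots\cup F_{l-1})\setminus I,$$

starting from $U=\emptyset$. Since $|U|\le(l-1)b\le(n-m)/2$, the triple $(z,I,U)$ is a configuration. Take the pair $(w,S)$ given by Lemma 4. It satisfies (I1) and (I3).

If (I2) fails, there is $T\subset S^c$ with $|T|=\lfloor\nu n\rfloor$ and $s_{\min}(A_{S\cup T})<\nu$. Set $F_l=S\cup T$. By (2) and (P2),

$$\|\bar x_{F_l^c}\|^2\ge\alpha^2\min\{m,\ \alpha b/2-\nu n\}\ge\alpha^3b/4.$$

With (P1) and (I1), this shows that $F_l$ is defective. By (P2), $|N_l|\ge b/4$.

By Lemma 5, (I2) cannot fail at all $L$ steps. So some $(w,S)$ is isolated, and Lemma 2 gives a trap. On its well,

$$\|\mu(\gamma)-z^0\|\le(\nu^6+\sqrt2\,\tau+\rho+\tau\kappa^2)\sqrt n\le\varepsilon\sqrt n.\qquad\square$$

When $C_\delta\sigma\le\sigma_0$, part (a) places every local-minimizer estimate of norm at most $R\sqrt n$ in $\mathcal Z(R,\sigma_0)$. Part (b) shows that traps approximate all of that set. The target $z^0$ may depend on $(A,y,x)$ in any way. By (18), the empirical law of $(x_i,z_i^0)$ is within $\varepsilon$, in quadratic Wasserstein distance, of the empirical law of $(x_i,\mu_i)$ at a stable fixed point.

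## 5. ACTIVATION, ERROR, AND NOISE LEARNING

In this section we also assume $\sigma_g^2+\|x\|^2/n\le R_0^2$ for a fixed $R_0$. Let $H$ be the binary entropy in nats.

### 5.1. Every activation pattern occurs

**Corollary 1** (Active sets)**.** *Fix $\varepsilon>0$. For every sufficiently small $\sigma$, whp each set $I$ of size $m$ differs in at most $\varepsilon n$ indices from the active set of a trap. The traps have at least $e^{n(H(\delta)-\varepsilon)}$ distinct active sets. If $\sigma_g\ge\alpha$, all local minimizers together have at most $e^{n(H(\delta)+\varepsilon)}$ distinct active sets.*

*Proof.* Let $g=\lceil\beta n\rceil$ with $\beta$ small. Fix a set $X_0$ of size $g$, contained in $X$ in the second case of (2). Apply (7) to all spaces $\mathbb R^F+\mathbb R\bar x$ with $|F|<m-g$. For these $F$,

$$s_{\min}(A_F)\ge\nu_0,\qquad\mathrm{dist}(y,\mathrm{range}\,A_F)\ge\nu_0\|\bar x_{F^c}\|.\tag{19}$$

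Given $I$, choose $P\supset I\setminus X_0$, disjoint from $X_0$, with $|P|=m+g$. Whp $\|y\|\le2R_0\sqrt n$. By (7), $Az=y$ has a solution supported on $P$ with $\ell_1$ norm at most $2R_0n/\nu_0$. Let $z$ be a basic solution of least $\ell_1$ norm on $P$, so that $\|z\|_0\le m$.

Let $T$ index the $\lfloor m/2\rfloor$ entries of $z$ with largest modulus. Then $\|z_{T^c}\|\le\|z\|_1/\sqrt{|T|}$ and $\nu_0\|z_T\|\le\|y\|+K\|z_{T^c}\|$. Hence $\|z\|\le R\sqrt n$, with $R$ independent of $I$ and $\sigma$.

Apply Theorem 1 to $z$ with an accuracy $\varepsilon'<\nu_0\alpha\sqrt\beta/K$. Let $S$ be the active set of the trap, and put $F=S\cap P$. Then

$$\|y-Az_F\|\le K\varepsilon'\sqrt n,\qquad\|\bar x_{F^c}\|\ge\alpha\sqrt g.$$

So (19) forces $|F|\ge m-g$. Since $|P\setminus I|\le2g$ and $|S|\le m$, we get $|S\triangle I|\le6g$.

The Hamming balls of radius $6g$ around these active sets cover all $\binom nm$ sets $I$. This gives the lower count when $\beta$ is small. If $\sigma_g\ge\alpha$, Lemma 1 and (19) force every active set to have size in $[m-g,m]$, which gives the upper count. □

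In the law proposed in [3], the probability of activation is nondecreasing in $|x_i|$, whatever the closure parameters. Take a signal with $\lceil\alpha n\rceil\le n-m$ entries equal to one and the rest zero, and choose $I$ disjoint from its support. The resulting trap activates at most a fraction $\varepsilon/\alpha$ of the signal coordinates and at least a fraction $\delta-\varepsilon-o(1)$ of the others. That law therefore cannot describe all stable fixed points. This does not contradict [4], which concerns selected branches.

### 5.2. Every error level occurs

**Corollary 2** (Errors)**.** *Suppose $\|x\|_0\le m$ and the second case of (2) holds. Fix $\varepsilon>0$ and $E_0<\infty$. For all sufficiently small $\sigma>0$ and $\sigma_g\ge0$, whp every $E\in[0,E_0]$ has a trap with*

$$\big|\,n^{-1/2}\|\mu-x\|-E\,\big|\le\varepsilon.$$

*Proof.* Take $\sigma_0$ from Theorem 1 with $R=R_0+E_0$, and fix $I\supset\mathrm{supp}\,x$ of size $m$. The distance from one column of $A_I$ to the span of the others is distributed as $|\mathcal N(0,1/m)|$, and it bounds $s_{\min}(A_I)$ from above. So whp there is a unit vector $u$ supported on $I$ with $E_0\|Au\|\le\sigma_0/2$.

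If $\sigma_g\le\sigma_0/4$, then whp $\|v_g\|\le\sigma_0\sqrt n/2$. Thus $x+E\sqrt n\,u\in\mathcal Z(R,\sigma_0)$ for all $E\le E_0$, and Theorem 1(b) applies. □

This includes the matched case $\sigma=\sigma_g$, and signals sparse enough for stable recovery by $\ell_1$ minimization.

### 5.3. Learning the variance above a floor

Theorem 1(b) also holds when $\mathcal L$ is minimized jointly over $\gamma\ge0$ and a variance $\tilde\sigma^2\ge\sigma^2$, with wells taken in the joint domain.

Indeed, for $\tilde\sigma^2\in[\sigma^2,4\sigma^2]$, the derivation of (11) loses at most a factor $4$ in the residual term. It gains the nonnegative term $(m-|S\cup T|)\log(\tilde\sigma^2/\sigma^2)$. So (12) still holds. At $\tilde\sigma^2=4\sigma^2$, taking $T=\emptyset$ makes the gain at least $\lfloor\nu n\rfloor\log4$, because (I2) implies $m-|S|\ge\lfloor\nu n\rfloor$. The barrier therefore encloses the product of the two neighborhoods, and the last step of Lemma 2 applies.

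## 6. CONCLUSION

For large Gaussian designs and small algorithmic variance, local optimality of the evidence tells us that a bounded estimate is sparse and fits the data. At macroscopic resolution it tells us nothing more, even for maxima protected by barriers of order $n$. In this regime, a law for the output of SBL has to specify how the fixed point is selected.

The threshold $\sigma_0$ supplied by the proof is very small, and we make no claim about moderate variances. We also do not claim that EM reaches these traps from a flat initialization. Two questions remain open: the variance at which spurious traps first appear, and the location of joint maxima whose learned variance is an interior stationary value.

## 7. REFERENCES

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2153–2164, 2004.

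[3] F. Xiao and D. Slock, "Large-system fixed-point law and deterministic closure for sparse Bayesian learning," conference paper, EURECOM.

[4] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[5] D. P. Wipf and B. D. Rao, "$\ell_0$-norm minimization for basis selection," in *Proc. NIPS*, 2004.

[6] D. P. Wipf, B. D. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, pp. 6236–6255, 2011.

[7] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, no. 2, 2022.

[8] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[9] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, pp. 171–175, 1990.

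[10] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, vol. 173, 2024.

[11] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. IEEE FOCS*, 2008.

[12] A. C. Faul and M. E. Tipping, "Analysis of sparse Bayesian learning," in *Proc. NIPS*, 2001.

[13] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, pp. 217–288, 2011.

[14] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, no. 1, pp. 60–65, 2003.

[15] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, pp. 188–197, 1991.
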